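\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\gph}{gph}
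\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\WMin}{WMin}
\DeclareMathOperator{\WMax}{WMax}

\title{A Fermat Rule with an Exact Converse for Lipschitzian Set Optimization in Finite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the Fermat rules of Bouza, Quintana, Tammer and Tuan can be sharpened. The objective is a compact-valued Lipschitzian mapping between Euclidean spaces. The ordering cone is closed, convex, pointed and solid, and for the upper less relation it is also polyhedral. For both the lower and the upper less relation, we determine the strongest necessary condition that depends only on the value of the epigraphical (respectively, hypographical) mapping at the reference point and on the Clarke normal cones to its graph over that point. The main result is a construction: whenever our condition holds, the point is a local strictly minimal solution for another mapping with exactly the same data. For the upper less relation we also give a version with limiting normal cones, which is optimal up to arbitrarily small enlargements of the data.
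\end{abstract}

\noindent{\small\textbf{Key Words:} set optimization, Fermat rule, coderivative, Clarke normal cone}

\vspace{1ex}\noindent{\small\textbf{Mathematics subject classifications (MSC 2020):} 49J52, 49J53, 90C29, 90C46}

\section{Introduction}

In set optimization the objective $F$ assigns a set to each decision. In the set approach, these sets are compared by a preorder built from an ordering cone $K$, most often the lower less or the upper less relation \cite{KTZ}. The necessary optimality conditions closest to this paper are of three kinds:

\begin{itemize}
\item Conditions in the primal space \cite{Ha,Jahn}.

These use directional derivatives of $F$, defined through set differences or distances.

\item Conditions for finitely many smooth selections \cite{BQT}.

Here the problem is reduced locally to a family of vector problems, and the Jacobians of the selections are assumed to be known.

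\item Conditions in the dual space \cite{AO,BQTT,DF}.

Multiplier rules for the lower less relation appear in \cite{AO}, and ideal solutions are studied in \cite{DF}. Bouza, Quintana, Tammer and Tuan \cite{BQTT} treat both relations for Lipschitzian mappings between Asplund spaces. Their rules couple coderivatives of $F$ with normals to the optimal set $F(\bar x)$, and each contains two nested convex hulls.
\end{itemize}

An example in \cite{BQTT} shows that the outer convex hull is needed. The authors also point out that replacing $F$ by $F+K$ or $F-K$ may give sharper conditions. We ask where such sharpening must stop.

Consider the lower less relation. Call two mappings \emph{twins} at $\bar x$ if they have the same set $F(\bar x)+K$ and their epigraphs have the same Clarke normal cone at every point over $\bar x$. The rule of \cite{BQTT} for $F+K$ cannot distinguish twins. Any necessary condition with this property must accept $\bar x$ as soon as $\bar x$ is minimal for one twin. For compact-valued Lipschitzian mappings in finite dimensions, we determine exactly when this happens. Fix $e\in\Int K$ and put
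\begin{align*}
P&:=\cl\{(y,p)\mid p\in\Int K^*,\ \ip pe=1,\ -p\in\hat N(y,F(\bar x)+K)\},\\
\Phi^\circ&:=\{a\mid (a,-p)\in N^\circ((\bar x,y),\epi F)\text{ for some }(y,p)\in P\},
\end{align*}
where $\hat N$ and $N^\circ$ are the Fr\'echet and Clarke normal cones. Then $\bar x$ is a local weakly minimal solution on a closed set $\Omega$ for some twin of $F$ if and only if
\begin{equation}\label{eq:intro}
\max_{a\in\Phi^\circ}\ip ad\ge0\quad\text{for every contingent direction $d$ to $\Omega$ at $\bar x$.}
\end{equation}
In this setting, our results compare with \cite{BQTT} as follows:

\begin{itemize}
\item For the lower less relation, \eqref{eq:intro} is strictly stronger than the rule of \cite{BQTT}, and no further improvement is possible with the same data. Moreover, the inner convex hull in \cite{BQTT} cannot be removed in general.

\item For the upper less relation and polyhedral $K$, the same equivalence holds, with one contribution to $\Phi^\circ$ from each nonzero face of $K^*$. When $K=\R^m_+$, this means one contribution from each nonempty subset of the objectives.

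\item In the latter case, a variant with limiting normals is strictly stronger than the rule of \cite{BQTT} for $F-K$. Its converse holds up to an arbitrarily small error in the data.
\end{itemize}

The idea of testing a necessary condition by constructing a problem with the same first order data is classical, see Gould and Tolle \cite{GT}. We know of no earlier converse of this kind for the set approach. The difficulty is that a continuum of normal cones has to be preserved at once, while a pair in $P$ may exist only as a limit. Several ingredients of the proofs have predecessors. Limits of strictly positive normals go back to Arrow, Barankin and Blackwell \cite{ABB}. Our penalization resembles the passage to strict subsolutions of eikonal equations \cite{Ishii}. The function $\Theta$ in Theorem \ref{thm:twin} is a variant of the usual examples of Lipschitzian functions with large Clarke subdifferential, see \cite{BMW} and its references.

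Section \ref{sec:pre} fixes the setting. In Section \ref{sec:upper} we estimate the subdifferential of the scalarizing functionals, and in Section \ref{sec:con} we construct a twin that attains the estimate. The optimality conditions, their converses and three examples are given in Section \ref{sec:opt}. Section \ref{sec:end} lists the cases that remain open.

\section{Preliminaries}\label{sec:pre}

The spaces $X=\R^n$ and $Y=\R^m$, $m\ge2$, are Euclidean and are identified with their duals. Closed unit balls are denoted by $\B$. We write $T$ for the contingent cone, and $\hat N$, $N$, $N^\circ=\cl\conv N$ for the Fr\'echet, limiting and Clarke normal cones. The corresponding subdifferentials are $\hat\partial$, $\partial$, $\partial^\circ$, and $\partial^+h:=-\partial(-h)$. The limiting coderivative of $F:X\rightrightarrows Y$ is
\[
D^*F(x,y)(y^*):=\{x^*\mid(x^*,-y^*)\in N((x,y),\gph F)\}.
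\]
We will use the following standard facts.

\begin{Proposition}[\cite{Clarke,Mor,RW}]\label{prop:facts}
Let $h,h_1,h_2$ be Lipschitzian functions on a Euclidean space.
\begin{enumerate}
\item The mappings $\partial h$, $\partial^+h$, $\partial^\circ h$ are bounded, have closed graphs, and contain $\nabla h$ where it exists. Moreover, $\partial^\circ h=\conv\partial h=\conv\partial^+h$.
\item If $h$ is differentiable on a set $S$ of full measure, then $\partial^\circ h(z)$ is the convex hull of the limits of $\nabla h(z_j)$ with $S\ni z_j\to z$.
\item $\partial(h+h')\subseteq\partial h+\partial h'$ for every lower semicontinuous $h'$, and $\partial^+\max\{h_1,h_2\}\subseteq\partial^+h_1\cup\partial^+h_2$.
\item If $\Theta:\R\to\R$ is nondecreasing and $1$-Lipschitzian, then Clarke's chain rule gives $\partial^\circ\big(h_1+\Theta(h_2-h_1)\big)\subseteq\conv(\partial^\circ h_1\cup\partial^\circ h_2)$.
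\end{enumerate}
\end{Proposition}

We call $F:X\rightrightarrows Y$ \emph{admissible} if its values are nonempty and compact, it is Lipschitzian in the Hausdorff metric, and $F[X]$ is bounded. Our questions are local, and a mapping with nonempty compact values that is Lipschitzian near $\bar x$ becomes admissible after composition with the projection onto a small ball around $\bar x$. From now on $\bar x=0$.

\begin{Assumption}\label{ass}
The cone $K\subseteq Y$ is closed, convex, pointed and solid, and $e\in\Int K$. We fix $r\in\{l,u\}$, and $K$ is polyhedral if $r=u$. The set $\Omega\subseteq X$ is closed and contains $0$, and $F$ is admissible.
\end{Assumption}

We write $A\preceq^{(l)}B$ if $B\subseteq A+K$, and $A\preceq^{(u)}B$ if $A\subseteq B-K$. The relations $\prec^{(r)}$ are defined in the same way with $\Int K$. The point $0$ is a \emph{local weakly minimal solution} for $F$ on $\Omega$ if no $x\in\Omega\setminus\{0\}$ near $0$ satisfies $F(x)\prec^{(r)}F(0)$. It is a \emph{local strictly minimal solution} if no such $x$ satisfies $F(x)\preceq^{(r)}F(0)$. We put $\cE_F(x):=F(x)+K$, $\cH_F(x):=F(x)-K$ and $\epi F:=\gph\cE_F$. The minimal, weakly minimal and weakly maximal elements of a set with respect to $K$ are denoted by $\Min$, $\WMin$ and $\WMax$.

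Let $K^*$ be the dual cone, $\Lambda:=\{p\in K^*\mid\ip pe=1\}$, and
\[
\Psi_e(y):=\min\{t\mid y\in te-K\}=\max_{p\in\Lambda}\ip py .
\]
Since $K$ is pointed, $\ri\Lambda=\Lambda\cap\Int K^*$. We fix $R>0$ such that $\|z\|\le R$ and $|\ip pz|\le R$ for all $z\in F[X]$ and $p\in\Lambda$.

\begin{Definition}
Let $V$ be $X$ or a closed ball around $0$. A \emph{profile} is a Lipschitzian function $g:V\times Y\to\R$ such that
\[
g(x,y+te)=g(x,y)-t,\qquad g(x,y+k)\le g(x,y)\qquad(t\in\R,\ k\in K).
\]
The \emph{profile of $F$} is
\[
\varphi(x,y):=\begin{cases}\min_{z\in F(x)}\Psi_e(z-y)&\text{if }r=l,\\ -\min_{z\in F(x)}\Psi_e(y-z)&\text{if }r=u.\end{cases}
\]
\end{Definition}

Thus $\gph\cE_F=\{\varphi\le0\}$ if $r=l$, and $\gph\cH_F=\{\varphi\ge0\}$ if $r=u$. A profile $g$ is determined by either of the sets $\{g\le0\}$ and $\{g\ge0\}$, and its Clarke subgradients have the form $(a,-p)$ with $p\in\Lambda$. In the coordinates $Y=e^\perp\oplus\R e$, the set $\{g\le0\}$ is the epigraph of the restriction of $g$ to $V\times e^\perp$. Hence, at a zero of $g$, each of its three normal cones is generated by the corresponding subdifferential of $g$. The same applies to $\{g\ge0\}$ with $-g$, and to the sections at $x=0$.

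Put $Z:=\{y\mid\varphi(0,y)\le0\}$. The scalarizing functional of \cite{BQTT} is $f(x):=\max_{y\in F(0)}\varphi(x,y)$ if $r=l$, and $f(x):=\max_{y\in F(x)}(-\varphi(0,y))$ if $r=u$. The difference $\varphi(x,\cdot)-\varphi(0,\cdot)$ is constant along $e$, so monotonicity gives in both cases
\begin{equation}\label{eq:f}
f(x)=\sup_{y\in Y}\,[\varphi(x,y)-\varphi(0,y)]=\sup_{y\in Z}\varphi(x,y).
\end{equation}
In particular $f(0)=0$. Directly from the definitions,
\begin{equation}\label{eq:sign}
F(x)\preceq^{(r)}F(0)\iff f(x)\le0,\qquad F(x)\prec^{(r)}F(0)\iff f(x)<0 .
\end{equation}
The objects associated with a second mapping $\tilde F$ will carry a tilde.

\begin{Definition}
For $r=l$, an admissible mapping $\tilde F$ is a \emph{twin} of $F$ if $\cE_{\tilde F}(0)=\cE_F(0)$ and
\[
\forall\,y\in\cE_F(0):\quad N^\circ((0,y),\gph\cE_{\tilde F})=N^\circ((0,y),\gph\cE_F).
\]
For $r=u$ we replace $\cE$ by $\cH$. Equivalently, $\tilde\varphi(0,y)=\varphi(0,y)$ and $\partial^\circ\tilde\varphi(0,y)=\partial^\circ\varphi(0,y)$ for all $y\in Y$.
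\end{Definition}

We close the section with the rules that we want to improve. Define
\begin{align*}
G_y&:=\cl\conv\{(a,-p)\mid z\in F(0)\cap(y-\bd K),\ p\in\partial\Psi_e(z-y),\ a\in D^*F(0,z)(p)\},\\
H_y&:=-\cl\conv\{p\mid z\in F(0)\cap(y+\bd K),\ p\in\partial\Psi_e(y-z)\cap N(z,F(0))\},\\
A_l(F)&:=\{a\mid y\in\WMin F(0),\ y^*\in N(y,F(0)),\ (a,y^*)\in G_y\},\\
A_u(F)&:=\{a\mid y\in\WMax F(0),\ y^*\in H_y,\ -a\in D^*F(0,y)(y^*)\}.
\end{align*}

\begin{Theorem}[{\cite[Lemmas 4.7, 5.2, Theorems 6.5, 6.6]{BQTT}}]\label{thm:old}
Under Assumption \ref{ass}, if $0$ is a local weakly minimal solution, then
\begin{equation}\label{eq:old}
0\in\cl\conv A_r(F)+N(0,\Omega).
\end{equation}
Independently of minimality, $\partial^\circ\varphi(0,y)\subseteq G_y$ for $r=l$ and $y\in\WMin F(0)$, and $\partial^\circ(\varphi(0,\cdot))(y)\subseteq H_y$ for $r=u$ and $y\in\WMax F(0)$. These statements also hold with $\cE_F$ (for $r=l$) or $\cH_F$ (for $r=u$) in place of $F$.
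\end{Theorem}

Since $\partial\Psi_e(z-y)$ is a face of $\Lambda$, the sets $G_y$ formed with $\cE_F$ do not change if limiting normals to $\epi F$ are replaced by Clarke normals. Hence twins have the same set $A_l(\cE_F)$.

\section{Subdifferential of the scalarizing functionals}\label{sec:upper}

To treat the two relations together, we introduce a finite family of profiles $\varphi_I$, $I\in\cI$. If $r=l$, the family has a single member, with $\varphi_I:=\varphi$, $\Lambda_I:=\Lambda$ and $k_I:=0$.

If $r=u$, let $p_1,\dots,p_\nu$ be the vertices of $\Lambda$ and write $y_i:=\ip{p_i}y$, so that $\Psi_e(y)=\max_iy_i$. For $\emptyset\ne I\subseteq\{1,\dots,\nu\}$ put
\[
\Lambda_I:=\conv\{p_i\mid i\in I\},\qquad\varphi_I(x,y):=\max_{z\in F(x)}\min_{i\in I}(z_i-y_i).
\]
The subgradients of $\varphi_I$ lie in $X\times(-\Lambda_I)$. Let $\cI$ consist of those $I$ for which $\Lambda_I$ is a face of $\Lambda$, including $\Lambda$ itself. Faces of a polytope are exposed, so for $I\in\cI$ we can fix $k_I\in K$ with $(k_I)_i=0$ for $i\in I$ and $(k_I)_i\ge1$ for $i\notin I$. When $K=\R^m_+$, passing to $\varphi_I$ amounts to deleting the objectives outside $I$.

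In both cases, let $\pi_I$ be the orthogonal projection onto $Y_I:=\operatorname{span}\Lambda_I$, and put $Z_I:=\{y\mid\varphi_I(0,y)\le0\}$. Note that $\varphi_I(x,y)=\varphi_I(x,\pi_Iy)$.

\begin{Lemma}\label{lem:poly}
Suppose that Assumption \ref{ass} holds with $r=u$. Let $I\in\cI$, $y\in Y$, $M\ge2R$, and $J:=\{j\in I\mid y_j\ge\max_{i\in I}y_i-M\}$.
\begin{enumerate}
\item There is a neighborhood $U$ of $y$ such that $\varphi_{I'}=\varphi_I$ on $X\times U$ whenever $J\subseteq I'\subseteq I$.
\item If no proper face of $\Lambda_I$ contains $\Lambda_J$, then $\max_{i\in I}y_i-\min_{i\in I}y_i\le c_0M$, where $c_0$ depends only on $\Lambda$.
\end{enumerate}
\end{Lemma}

\begin{proof}
$(i)$ If $y_j<y_i-2R$, then $z_j-y_j>z_i-y_i$ for all $z\in F[X]$. Hence, near $y$, no index in $I\setminus J$ attains the inner minimum.

$(ii)$ The barycenter $p$ of $\{p_j\mid j\in J\}$ lies in $\ri\Lambda_I$. So $p=\sum_{i\in I}\lambda_ip_i$ is a convex combination with positive weights. There are finitely many pairs $(I,J)$, so we may assume $\lambda_i\ge1/c_0$. With $\mu:=\max_{i\in I}y_i$ we get $\sum_{i\in I}\lambda_i(\mu-y_i)=\mu-\ip py\le M$, and the claim follows.
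\end{proof}

\begin{Definition}\label{def:Phi}
For $I\in\cI$ and $\bullet\in\{+,\circ\}$ we put
\begin{align*}
P_I&:=\cl\{(y,p)\mid y\in Y_I\cap Z_I,\ p\in\ri\Lambda_I,\ -p\in\hat N(y,Z_I)\},\\
\Phi^\bullet&:=\bigcup_{I\in\cI}\{a\in X\mid(a,-p)\in\partial^\bullet\varphi_I(0,y)\text{ for some }(y,p)\in P_I\},
\end{align*}
and $\sigma^\bullet(d):=\sup_{a\in\Phi^\bullet}\ip ad$. The pairs in the set whose closure defines $P_I$ are called \emph{proper}.
\end{Definition}

For $r=l$, $\Phi^\circ$ is the set from the introduction. A proper pair satisfies $\varphi_I(0,y)=0$ and $-p\in\hat\partial(\varphi_I(0,\cdot))(y)$.

\begin{Lemma}\label{lem:Phi}
Under Assumption \ref{ass}, the sets $P_I$, $\Phi^+$ and $\Phi^\circ$ are compact, and all twins of $F$ have the same set $\Phi^\circ$. If $r=l$, then $y\in\Min F(0)$ for every proper pair $(y,p)$.
\end{Lemma}

\begin{proof}
Let $(y,p)$ be proper. Suppose that $r=l$ and $y=z+k$ with $z\in F(0)$, $k\in K$. The segment $[z,y]$ lies in $Z$, so $\ip pk\le0$, which forces $k=0$. Thus $y\in\Min F(0)$.

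Suppose that $r=u$, and take $J$ from Lemma \ref{lem:poly} with $M=2R$. By part $(i)$ we have $p\in\Lambda_J$. Since $p\in\ri\Lambda_I$, part $(ii)$ applies. Also, $\varphi_I(0,y)=0$ implies $|\max_{i\in I}y_i|\le R$. So the numbers $y_i$, $i\in I$, are bounded, and hence so is $y\in Y_I$.

In both cases $P_I$ is compact, and then so is $\Phi^\bullet$ by Proposition \ref{prop:facts} $(i)$. Finally, for $y$ in a bounded set and all large $t$,
\begin{equation}\label{eq:deep}
\forall\,x\in X:\quad\varphi_I(x,y)=\varphi(x,y-tk_I).
\end{equation}
Taking $t$ large for both $F$ and a twin, we see that they have the same $\varphi_I(0,\cdot)$ and the same sets $\partial^\circ\varphi_I(0,y)$. These determine $\Phi^\circ$.
\end{proof}

\begin{Theorem}\label{thm:upper}
Under Assumption \ref{ass}, $\partial^\circ f(0)\subseteq\conv\Phi^+\subseteq\conv\Phi^\circ$.
\end{Theorem}

\begin{proof}
If $r=l$, fix $p_0\in\ri\Lambda$ and put $\kappa(y):=\ip{p_0}y$. If $r=u$, put $\hat y_i:=\max\{y_i,-3R-1\}$ and $\kappa(y):=\sum_i\hat y_i$. For $\theta>0$ consider the Lipschitzian function
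\[
f_\theta(x):=\sup_{y\in Z}\,[\varphi(x,y)-\theta\kappa(y)].
\]
We first check that the supremum is attained and that $f_\theta\to f$ as $\theta\to0$. If $r=l$, monotonicity allows us to restrict $y$ to the compact set $F(0)$, and both claims follow.

If $r=u$, moving in the direction $-e$ allows us to restrict $y$ to $\bd Z=\{\varphi(0,\cdot)=0\}$. There $|\Psi_e(y)|\le R$, so $\hat y$ and $\kappa(y)$ are bounded, and $f_\theta\to f$. Whenever $\Psi_e(y)\ge-R$ we have $\varphi(x,y)=\max_{z\in F(x)}\min_i(z_i-\hat y_i)$, which is a continuous function of $\hat y$. The set $\{\hat y\mid y\in Y\}$ is a finite union of polyhedra, hence closed. It follows that $\{\hat y\mid y\in\bd Z\}$ is compact, and the supremum is attained.

Now let $f_\theta$ be differentiable at $x$ with gradient $a$, and let $y$ be a maximizer. The function $f_\theta(x')-\varphi(x',y')+\theta\kappa(y')$ attains its minimum on $X\times Z$ at $(x,y)$. So $(-a,0)$ is a Fr\'echet subgradient at $(x,y)$ of the sum of $-\varphi$, $\theta\kappa$ and the indicator of $X\times Z$. The sum rule yields $p'\in\Lambda$ and $\xi\in\partial\kappa(y)$ with
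\[
(a,-p')\in\partial^+\varphi(x,y),\qquad-p\in N(y,Z),\quad\text{where }p:=\frac{p'+\theta\xi}{1+\theta\ip\xi e}\in\Lambda .
\]
We claim that, for some $I\in\cI$, we have $p\in\ri\Lambda_I$ and $\varphi=\varphi_I$ near $X\times\{y\}$. For $r=l$ this holds because $\xi=p_0$. For $r=u$, let $\Lambda_I$ be the smallest face of $\Lambda$ containing $p$. The vector $\xi$ is a nonnegative combination of the $p_i$, with coefficient $1$ whenever $y_i>-3R-1$. All these indices therefore belong to $I$. They include every $i$ with $y_i\ge\Psi_e(y)-2R$, so Lemma \ref{lem:poly} $(i)$, applied to the full index set, proves the claim.

Consequently $-p$ is a limit of Fr\'echet normals to $Z_I$ at points tending to $y$. After normalization these normals lie in $-\Lambda_I$, and hence eventually in $-\ri\Lambda_I$. We conclude that
\[
(\pi_Iy,p)\in P_I,\qquad(a,-p')\in\partial^+\varphi_I(x,\pi_Iy),\qquad\|p-p'\|=O(\theta).
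\]
The sets $P_I$ are compact and $\partial^+\varphi_I$ has a closed graph. So every cluster point of $\nabla f_\theta(x)$ as $(x,\theta)\to(0,0)$ belongs to $\Phi^+$, which is in particular nonempty. Given $\epsilon>0$, there is thus $\delta>0$ such that $\nabla f_\theta\in\Phi^++\epsilon\B$ almost everywhere on $\delta\B$ for all $\theta<\delta$. Integrating along segments and letting $\theta\to0$, we obtain
\begin{equation}\label{eq:upper}
\forall\,x,x'\in\delta\B:\quad f(x')-f(x)\le\sigma^+(x'-x)+\epsilon\|x'-x\|.
\end{equation}
Hence Clarke's directional derivative of $f$ at $0$ is at most $\sigma^+$. This gives the first inclusion, and the second follows from $\partial^+\subseteq\partial^\circ$.
\end{proof}

\begin{Remark}\label{rem:compare}
The estimate refines those of \cite{BQTT}. Let $r=l$ and $(y,p)\in P_I$. By Lemma \ref{lem:Phi} we have $y\in\cl\Min F(0)\subseteq\WMin F(0)$, and $-p$ is a limiting normal at $y$ to both $F(0)$ and $\cE_F(0)$. Theorem \ref{thm:old} then gives $\Phi^\circ\subseteq A_l(F)\cap A_l(\cE_F)$.

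Let $r=u$, and let $a\in\Phi^+$ arise from $(y,p)\in P_I$. Put $y':=y-tk_I$ with $t$ large. By \eqref{eq:deep}, we have $y'\in\WMax\cH_F(0)$, $-p\in\partial(\varphi(0,\cdot))(y')$ and $-a\in D^*\cH_F(0,y')(-p)$. Hence $\Phi^+\subseteq A_u(\cH_F)$.
\end{Remark}

\section{Construction of mappings that attain the estimate}\label{sec:con}

We will modify the profile of $F$. The following property ensures that the result again comes from an admissible mapping.

\begin{Definition}
Let $M\ge2R$. A profile $g$ on $V\times Y$ is \emph{$M$-tame} if $g-\varphi$ is bounded and:
\begin{enumerate}
\item for $r=l$, $g(x,y)=\varphi(x,y)$ whenever $\dist(y,\R e)\ge M$;
\item for $r=u$, $g(x,y)$ depends on $y$ only through $\tau(y):=(\max\{y_i,\Psi_e(y)-M\})_{i=1}^\nu$.
\end{enumerate}
\end{Definition}

The profile $\varphi$ itself is $M$-tame.

\begin{Lemma}\label{lem:rep}
Under Assumption \ref{ass}, every $M$-tame profile $g$ coincides on $V\times Y$ with the profile of an admissible mapping.
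\end{Lemma}

\begin{proof}
For a constant $M'$ to be chosen and $x\in V$, put
\[
\tilde F(x):=\{y+g(x,y)e\mid\|y\|\le M'\}=\{y\mid g(x,y)=0,\ \dist(y,\R e)\le M'\}.
\]
Composed with the projection onto $V$, this mapping is admissible. We need to show that $\{g(x,\cdot)\le0\}\subseteq\tilde F(x)+K$ if $r=l$, and that $\{g(x,\cdot)\ge0\}\subseteq\tilde F(x)-K$ if $r=u$. The reverse inclusions follow from monotonicity.

Let $r=l$, $M':=M$ and $g(x,y)\le0$. If $\dist(y,\R e)\le M$, then $y+g(x,y)e\in\tilde F(x)$ and we are done. Otherwise $\varphi(x,y)\le0$, so $y\in z+K$ for some $z\in F(x)$. The segment $[z,y]$ contains a point $y'$ with $\dist(y',\R e)=M$. Then $g(x,y')=\varphi(x,y')\le0$, and $y\in y'+K\subseteq\tilde F(x)+K$ by the first case.

Let $r=u$ and $C:=\{g(x,\cdot)\ge0\}$. Since $g-\varphi$ is bounded, the sets $C\cap(y+K)$ are compact. So each point of $C$ lies below a maximal point $y$ of $C$, and such a point satisfies $g(x,y)=0$. Suppose that $\{j\mid y_j\ge\Psi_e(y)-M\}\subseteq I$ for a proper face $\Lambda_I$ of $\Lambda$. Then $\tau(y+tk_I)=\tau(y)$ for small $t>0$, which contradicts maximality. By Lemma \ref{lem:poly} $(ii)$, all the numbers $y_i$ are therefore within $c_0M$ of $\Psi_e(y)$. As the $p_i$ span $Y$, this bounds $\dist(y,\R e)$ by a constant $M'$ independent of $x$.
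\end{proof}

The next lemma produces almost the desired growth, at the price of a small error in the subdifferentials. We write $\Gamma^\bullet:=\{(y,\xi)\mid y\in Y,\ \xi\in\partial^\bullet\varphi(0,y)\}$.

\begin{Lemma}\label{lem:bump}
Suppose that Assumption \ref{ass} holds and let $\bullet\in\{+,\circ\}$. There are constants $L,M$ such that, for every $\epsilon>0$, there exist $\delta>0$ and an $L$-Lipschitzian $M$-tame profile $g$ on $\delta\B\times Y$ with the following properties:
\begin{enumerate}
\item $g\ge\varphi$ and $g(0,\cdot)=\varphi(0,\cdot)$;
\item $\sup_y[g(x,y)-\varphi(0,y)]\ge\sigma^\bullet(x)-\epsilon\|x\|$ for $x\in\delta\B$;
\item if $\|x\|<\delta$ and $\xi\in\partial^+g(x,y)$, then $\xi\in\partial^+\varphi(x,y)$ or $\dist((y,\xi),\Gamma^\bullet)\le\epsilon$.
\end{enumerate}
\end{Lemma}

\begin{proof}
It suffices to construct, for one $a\in\Phi^\bullet$, a profile with these properties and with $\ip ax$ on the right of $(ii)$. Indeed, the maximum of these profiles over a finite $\epsilon$-net of $\Phi^\bullet$ is then as required, by Proposition \ref{prop:facts} $(iii)$.

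Take $I\in\cI$ and $(\bar v,\bar q)\in P_I$ with $(a,-\bar q)\in\partial^\bullet\varphi_I(0,\bar v)$, and a proper pair $(v,q)$ close to $(\bar v,\bar q)$. If $r=u$, we translate both $\bar v$ and $v$ by $-tk_I$, which does not affect $\varphi_I$, with $t$ so large that
\begin{equation}\label{eq:low}
\forall\,j\notin I:\quad\bar v_j\le\min_{i\in I}\bar v_i-2R-1 .
\end{equation}
The sets $P_I$ are compact, so one $t$ serves for all choices. Hence $v$ stays in a bounded set that is independent of $a$ and $\epsilon$. Define
\[
\gamma(y):=\begin{cases}\dist(y,\R e)&\text{if }r=l,\\ \max_{1\le i\le\nu}y_i-\min_{i\in I}y_i&\text{if }r=u.\end{cases}
\]
This function is nonnegative, sublinear and constant along $e$. The set $\partial\gamma(0)$ equals $\B\cap e^\perp$ if $r=l$, and $\Lambda-\Lambda_I$ if $r=u$. Since $q\in\ri\Lambda_I$, we have $q+\eta\,\partial\gamma(0)\subseteq\Lambda$ for small $\eta>0$. For such $\eta$, the concave function
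\[
b(x,y):=\ip ax-\ip q{y-v}-\eta\,\gamma(y-v)
\]
is a profile.

We compare $b$ with $\varphi$ on $Q:=\{y\mid\gamma(y-v)\le\rho\}$, where $\rho\in(0,1)$ is small. Let $y\in Q$. By adding a multiple of $e$, we normalize $y$ so that $y-v\perp e$ if $r=l$, and $\min_{i\in I}(y-v)_i=0$ if $r=u$. Then
\[
\|\pi_I(y-v)\|\le c\,\gamma(y-v),
\]
with $c$ depending only on $\Lambda$. The point $y':=y-\pi_I(y-\bar v)$ satisfies $\pi_Iy'=\pi_I\bar v$ and $\|y-y'\|\le c\rho+\|v-\bar v\|$. If $r=u$, we also have $y_i\ge v_i$ for $i\in I$ and $y_j\le v_j+\rho$ for $j\notin I$. By \eqref{eq:low} and Lemma \ref{lem:poly} $(i)$, it follows that $\varphi=\varphi_I$ near $X\times\{y\}$ and near $X\times\{y'\}$, once $\rho$ and $\|v-\bar v\|$ are small. For $r=l$ this is trivial. In particular,
\begin{equation}\label{eq:near}
(a,-\bar q)\in\partial^\bullet\varphi(0,y'),\qquad\|y-y'\|\le c\rho+\|v-\bar v\| .
\end{equation}
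Moreover, $\varphi(0,y)=\varphi_I(0,v+\pi_I(y-v))$, and $-q$ is a Fr\'echet subgradient of $\varphi_I(0,\cdot)$ at its zero $v$. After decreasing $\rho$, we obtain
\begin{equation}\label{eq:gap}
\varphi(0,y)\ge-\ip q{y-v}-\tfrac\eta2\gamma(y-v)=b(0,y)+\tfrac\eta2\gamma(y-v).
\end{equation}
Both \eqref{eq:near} and \eqref{eq:gap} are invariant under adding the same multiple of $e$ to $y$ and $y'$. Hence they hold for every $y\in Q$.

By \eqref{eq:gap} and the Lipschitzianity of $\varphi$, there is $\delta>0$ such that $b(x,y)<\varphi(x,y)$ whenever $\|x\|\le\delta$ and $\gamma(y-v)=\rho$. On $\delta\B\times Y$ define
\[
g(x,y):=\begin{cases}\max\{\varphi(x,y),b(x,y)\}&\text{if }y\in Q,\\ \varphi(x,y)&\text{otherwise.}\end{cases}
\]
Locally $g$ equals $\varphi$ or $\max\{\varphi,b\}$, so it is a profile. Its Lipschitz constant is bounded independently of $a$ and $\epsilon$, because the gradients of $b$ lie in $\Phi^\bullet\times(-\Lambda)$. Property $(i)$ follows from \eqref{eq:gap}, and $g(x,v)-\varphi(0,v)\ge\ip ax$. Since $\partial^+b\subseteq\{a\}\times(-q-\eta\,\partial\gamma(0))$, property $(iii)$ follows from \eqref{eq:near}, provided that $\|v-\bar v\|$, $\|q-\bar q\|$, $\eta$ and $\rho$ were chosen small enough.

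It remains to check tameness. By $(i)$ and Lipschitzianity, $g-\varphi$ is bounded. If $r=l$, then $v\in F(0)$, and any $M\ge2R+1$ works. If $r=u$, choose $M\ge2R$ with $M\ge\max_iv_i-\min_iv_i+1$ for all possible $v$. Call an index $j$ low at $y$ if $y_j\le\Psi_e(y)-M$. The vector $\tau(y)$ determines the set of low indices and the numbers $y_i$ for the other indices. Every low index satisfies $(y-v)_j\le\max_i(y-v)_i-1$. If $I$ contains a low index, then $\gamma(y-v)\ge1$ and $g(x,y)=\varphi(x,y)$. Otherwise $\tau(y)$ determines both $\gamma(y-v)$ and $\ip qy$. In either case it determines $g(x,y)$.
\end{proof}

We can now prove the main result of the section, in which the error disappears completely.

\begin{Theorem}\label{thm:twin}
Suppose that Assumption \ref{ass} holds, and let $\alpha:\R_+\to\R_+$ satisfy $\alpha(0)=0$ and $\alpha(t)=o(t)$ as $t\to0$. Then $F$ has a twin $\tilde F$ such that
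\begin{equation}\label{eq:growth}
\tilde f(x)\ge\sigma^\circ(x)+\alpha(\|x\|)\quad\text{for all $x$ near }0 .
\end{equation}
For this twin, $\hat\partial\tilde f(0)=\partial\tilde f(0)=\partial^\circ\tilde f(0)=\conv\Phi^\circ$.
\end{Theorem}

\begin{proof}
For $k\ge1$, let $g_k$ and $\delta_k$ be given by Lemma \ref{lem:bump} with $\bullet=\circ$ and $\epsilon=1/k$. We may assume that $\varphi$ is also $L$-Lipschitzian, so that $0\le g_k-\varphi\le2L\|x\|$.

\emph{Step 1: Removing the additional subgradients.} We use each $g_k$ only on an annulus. Choose $t_0>t_1>\dots>0$ with $t_{k-1}\le\delta_k$ and $\log(t_{k-1}/t_k)\ge k$. Let $\chi_k:\R_+\to[0,1]$ be the continuous function that equals $1$ on $[t_{k+1},t_k]$, vanishes outside $(t_{k+2},t_{k-1})$, and is affine in $\log t$ on the two remaining intervals. Then $|t\chi_k'(t)|\le1/k$. Put
\[
\psi_k:=\varphi+\chi_k(\|x\|)(g_k-\varphi),\qquad\psi:=\sup_k\psi_k,
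\]
where $\psi_k:=\varphi$ for $\|x\|\ge t_{k-1}$. Almost everywhere on $\{\|x\|<t_{k-1}\}$,
\begin{equation}\label{eq:grad}
\big\|\nabla\psi_k-(1-\chi_k)\nabla\varphi-\chi_k\nabla g_k\big\|\le2L/k .
\end{equation}
Hence the $\psi_k$ are uniformly Lipschitzian. For fixed $x$, the function $\psi(x,\cdot)$ is the maximum of finitely many convex combinations of $\varphi(x,\cdot)$ and the $g_k(x,\cdot)$. So $\psi$ is an $M$-tame profile on $X\times Y$, and $0\le\psi-\varphi\le2L\min\{\|x\|,t_0\}$. For $t_{k+1}\le\|x\|\le t_k$ we have $\psi\ge g_k$. Therefore
\begin{equation}\label{eq:psi}
\sup_y\,[\psi(x,y)-\varphi(0,y)]\ge\sigma^\circ(x)-o(\|x\|).
\end{equation}

At almost every point, $\nabla\psi$ equals $\nabla\varphi$, or equals $\nabla\psi_k$ for some $k$ with $\chi_k(\|x\|)>0$. Let such points tend to $(0,y)$. The corresponding indices $k$ tend to infinity. By Lemma \ref{lem:bump} $(iii)$ and Proposition \ref{prop:facts} $(i)$, all cluster points of $\nabla\varphi$ and of $\nabla g_k$ along the sequence lie in the convex set $\partial^\circ\varphi(0,y)$. From \eqref{eq:grad} and Proposition \ref{prop:facts} $(ii)$ we get
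\begin{equation}\label{eq:incl}
\forall\,y\in Y:\quad\partial^\circ\psi(0,y)\subseteq\partial^\circ\varphi(0,y).
\end{equation}

\emph{Step 2: Restoring the lost subgradients.} Let $S\subseteq X\times Y$ be the set on which both $\varphi$ and $\psi$ are differentiable. Choose $w^1,w^2,\dots\in S$ such that the pairs $(w^j,\nabla\varphi(w^j))$ are dense in $\{(w,\nabla\varphi(w))\mid w\in S\}$. Put $s_j:=(\psi-\varphi)(w^j)\ge0$ and $\ell_j:=2^{-j}\min\{s_j/2,s_j^2\}$, and define
\[
O:=\bigcup_{j:\,s_j>0}(s_j-\ell_j,s_j+\ell_j).
\]
Let $\Theta(s)$ be the Lebesgue measure of $(0,s)\setminus O$ for $s>0$, and let $\Theta(s):=0$ for $s\le0$. This function is nondecreasing, $1$-Lipschitzian, and constant near each positive $s_j$. If the $j$th interval meets $(0,s)$, then $s_j<2s$. Summing the lengths of these intervals gives
\begin{equation}\label{eq:Theta}
\forall\,s\ge0:\quad s-8s^2\le\Theta(s)\le s .
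\end{equation}

Set $g:=\varphi+\Theta(\psi-\varphi)$. The function $(s,s')\mapsto s+\Theta(s'-s)$ is nondecreasing in each argument and commutes with adding a common constant. Hence $g$ is an $M$-tame profile, and $g(0,\cdot)=\varphi(0,\cdot)$. By \eqref{eq:incl} and Proposition \ref{prop:facts} $(iv)$, we have $\partial^\circ g(0,y)\subseteq\partial^\circ\varphi(0,y)$.

We claim that $g$ is differentiable at every $w^j$, with gradient $\nabla\varphi(w^j)$. If $s_j>0$, then $g-\varphi$ is constant near $w^j$. If $s_j=0$, then $\psi-\varphi$ is differentiable at its minimizer $w^j$, so $0\le g-\varphi\le\psi-\varphi=o(\|w-w^j\|)$. This proves the claim. By density, every limit of $\nabla\varphi(w)$ with $S\ni w\to(0,y)$ is a limit of gradients of $g$ at points tending to $(0,y)$. Proposition \ref{prop:facts} now yields
\[
\forall\,y\in Y:\quad\partial^\circ g(0,y)=\partial^\circ\varphi(0,y).
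\]

\emph{Step 3: Absorbing the remainder.} By Lemma \ref{lem:rep}, $g$ is the profile of an admissible mapping $F_1$, which is a twin of $F$ by Step 2. From \eqref{eq:Theta} we get $g\ge\psi-32L^2\|x\|^2$. By \eqref{eq:f} and \eqref{eq:psi}, the scalarizing functional of $F_1$ is thus at least $\sigma^\circ(x)-\beta(\|x\|)$, where $0\le\beta(t)=o(t)$. For small $t$ put
\[
\omega(t):=\int_0^{2t}\sup_{0<s\le s'}\frac{\alpha(s)+\beta(s)}s\,ds',
\]
and extend $\omega$ as a constant for larger $t$. Then $\omega(t)\ge\alpha(t)+\beta(t)$ for small $t>0$. The function $\omega(\|\cdot\|)$ is bounded and Lipschitzian, vanishes at $0$, and has Clarke subdifferential $\{0\}$ there. The mapping $\tilde F(x):=F_1(x)+\omega(\|x\|)e$ has the profile $g+\omega(\|x\|)$. So it is a twin of $F$ and satisfies \eqref{eq:growth}.

Finally, \eqref{eq:growth} gives $\conv\Phi^\circ\subseteq\hat\partial\tilde f(0)$. Theorem \ref{thm:upper} for $\tilde F$ and Lemma \ref{lem:Phi} give $\partial^\circ\tilde f(0)\subseteq\conv\Phi^\circ$.
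\end{proof}

\section{Optimality conditions and their converses}\label{sec:opt}

Combining the two previous sections, we obtain the Fermat rule and its converse.

\begin{Theorem}\label{thm:main}
Under Assumption \ref{ass}, the following statements are equivalent:
\begin{enumerate}
\item $\sigma^\circ(d)\ge0$ for all $d\in T(0,\Omega)$;
\item $0$ is a local strictly minimal solution on $\Omega$ for some twin of $F$;
\item $0$ is a local weakly minimal solution on $\Omega$ for some twin of $F$.
\end{enumerate}
They imply
\begin{equation}\label{eq:dual}
0\in\conv\Phi^\circ+N(0,\Omega),
\end{equation}
and they are equivalent to \eqref{eq:dual} if $\Omega$ is convex.
\end{Theorem}

\begin{proof}
$(i)\Rightarrow(ii)$ By the definition of the contingent cone and the continuity of $\sigma^\circ$, there is a function $0\le\alpha_0(t)=o(t)$ with $\alpha_0(0)=0$ such that $\sigma^\circ(x)\ge-\alpha_0(\|x\|)$ on $\Omega$. Apply Theorem \ref{thm:twin} with $\alpha(t):=\alpha_0(t)+t^2$. Then $\tilde f(x)\ge\|x\|^2$ for $x\in\Omega$ near $0$, and \eqref{eq:sign} gives $(ii)$. In addition, $0$ is a local minimizer of $\tilde f$ on $\Omega$. The sum rule yields $0\in\partial\tilde f(0)+N(0,\Omega)$, which is \eqref{eq:dual}.

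$(ii)\Rightarrow(iii)$ This is immediate from the definitions.

$(iii)\Rightarrow(i)$ By \eqref{eq:sign}, the twin satisfies $\tilde f\ge0$ on $\Omega$ near $0$. By \eqref{eq:upper} for $\tilde F$ and Lemma \ref{lem:Phi}, $\tilde f(x)\le\sigma^\circ(x)+o(\|x\|)$. Hence $\sigma^\circ\ge0$ on $T(0,\Omega)$.

If $\Omega$ is convex, then $N(0,\Omega)$ is the polar cone of $T(0,\Omega)$, so \eqref{eq:dual} implies $(i)$.
\end{proof}

\begin{Corollary}
Fix $K$, $r$ and $\Omega$ as in Assumption \ref{ass}. Let $\mathcal R$ be any property of admissible mappings that does not distinguish twins and that holds whenever $0$ is a local strictly minimal solution on $\Omega$. Then condition $(i)$ of Theorem \ref{thm:main} implies $\mathcal R$. Condition $(i)$ is itself such a property, and it is necessary even for local weak minimality.
\end{Corollary}

\begin{proof}
If $F$ satisfies $(i)$, then the twin in $(ii)$ has the property $\mathcal R$, and hence so does $F$. The last assertion follows from Lemma \ref{lem:Phi} and from $(iii)\Rightarrow(i)$, since $F$ is a twin of itself.
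\end{proof}

For $r=u$, the rule of \cite{BQTT} does not convexify the coderivative. In this case $\Gamma^+$ records the limiting normal cones to $\gph\cH_F$ over $0$, and the next theorem describes what can be obtained from them.

\begin{Theorem}\label{thm:limiting}
Under Assumption \ref{ass}, consider the condition
\begin{equation}\label{eq:plus}
\forall\,d\in T(0,\Omega):\quad\sigma^+(d)\ge0 .
\end{equation}
\begin{enumerate}
\item If $0$ is a local weakly minimal solution for $F$ on $\Omega$, then \eqref{eq:plus} holds.
\item Condition \eqref{eq:plus} implies $0\in\conv\Phi^++N(0,\Omega)$.
\item If \eqref{eq:plus} holds and $\epsilon>0$, then $0$ is a local strictly minimal solution on $\Omega$ for an admissible $\tilde F$ with $\tilde\varphi(0,\cdot)=\varphi(0,\cdot)$ and $\tilde\Gamma^+\subseteq\Gamma^++\epsilon\B$.
\end{enumerate}
\end{Theorem}

\begin{proof}
$(i)$ This follows from \eqref{eq:sign} and \eqref{eq:upper}.

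$(ii)$ For each $\epsilon>0$, the point $0$ is a local minimizer of $\sigma^++\epsilon\|\cdot\|$ on $\Omega$. Hence $0\in\conv\Phi^++\epsilon\B+N(0,\Omega)$. Since $\Phi^+$ is compact, we can let $\epsilon\to0$.

$(iii)$ Apply Lemma \ref{lem:bump} with $\bullet=+$ and $\epsilon/4$, and represent the resulting profile $g$ by Lemma \ref{lem:rep}. Translating the values by $\frac\epsilon2\min\{\|x\|,1\}e$ gives an admissible $\tilde F$ whose profile is $g+\frac\epsilon2\|x\|$ for $x$ near $0$. Lemma \ref{lem:bump} $(iii)$ and the sum rule give the inclusion for $\tilde\Gamma^+$. Moreover, $\tilde f(x)\ge\sigma^+(x)+\frac\epsilon4\|x\|$ near $0$. By \eqref{eq:plus}, this is positive for $x\in\Omega\setminus\{0\}$ near $0$.
\end{proof}

By Remark \ref{rem:compare}, condition $(i)$ of Theorem \ref{thm:main} with $r=l$ implies \eqref{eq:old} for both $F$ and $\cE_F$. Likewise, \eqref{eq:plus} with $r=u$ implies \eqref{eq:old} for $\cH_F$. The next two examples show that these implications are strict. In all our examples $X=\Omega=\R$, $K=\R^2_+$, $e=(1,1)$, and $F$ is given near $0$.

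\begin{Example}
Let $r=l$ and $F(x):=\{(-x,-x),(x,1)\}$. Then $Z=\R^2_+$ and $P_I=\{(0,0)\}\times\Lambda$. Near $x=0$, $y=(0,0)$ we have $\varphi(x,y)=\Psi_e(-y)-x$. So $\Phi^\circ=\{-1\}$, and our rule rejects $0$.

Now put $\bar y:=(0,1)$ and $p:=(1,0)$. Near $(0,\bar y)$,
\[
\varphi(x,y)=\min\{-x-y_1,\ \max\{x-y_1,1-y_2\}\}.
\]
This equals $x-y_1$ where $x<0$ and $1-y_2<x-y_1$. Hence $(1,-p)\in\partial^\circ\varphi(0,\bar y)\subseteq G_{\bar y}$. Also $-p\in\hat N(\bar y,Z)$. Therefore $A_l(F)$ and $A_l(\cE_F)$ contain both $-1$ and $1$, and \eqref{eq:old} accepts $0$.
\end{Example}

\begin{Example}
Let $r=u$ and $F(x):=\{(-2|x|,-x),(-x,-1-x)\}$. Here $Z=Y\setminus(-\Int K)$, so $P_{\{1,2\}}=\emptyset$. Since $\varphi_{\{i\}}(x,y)=-x-y_i$ for $i=1,2$, we get $\Phi^+=\Phi^\circ=\{-1\}$. Both of our rules reject $0$.

On the other hand, with $p:=(1,0)$, the vector $(0,p)$ is a Fr\'echet normal to $\gph F$ at $(0,(0,0))$. It is also a Fr\'echet normal to $\gph\cH_F$ at $(0,(0,-\frac12))$, where this graph is locally $\{y_1\le-2|x|\}$. In both cases $p$ is normal to the value at $0$, so $-p\in H_y$ at the point in question. Hence $0\in A_u(F)\cap A_u(\cH_F)$, and \eqref{eq:old} accepts $0$.
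\end{Example}

The last example shows that, for $r=l$, the convexification of the normal cones and the closure in Definition \ref{def:Phi} are needed already for a point and a segment that move affinely.

\begin{Example}
Let $r=l$, $\Sigma:=\{(-s,1+s)\mid0\le s\le1\}$ and
\[
F(x):=\{(-x,-x)\}\cup\big(\Sigma+x(-4,2)\big).
\]
The point $0$ is a local strictly minimal solution. Indeed, $F(x)+K$ misses $(-\frac32x,1+\frac32x)\in F(0)$ for small $x>0$, and it misses $(0,0)\in F(0)$ for small $x<0$.

Let $p=(\lambda,1-\lambda)\in\Lambda$ and $a\in D^*\cE_F(0,y)(p)$, so that $y\in\bd Z$. A limiting normal to a union of two closed sets is normal to one of them. Hence either $a=-1$, or $a=2-6\lambda$ and $-p\in N(y,\Sigma+K)$. If $a>-1$, then $\lambda<\frac12$ and $y=(t,1)$ with $t\ge0$. The points with $t>0$ are interior to $Z$. Writing $\bar y:=(0,1)$, we conclude that
\[
a\le-1\quad\text{unless}\quad y=\bar y\ \text{ and }\ \lambda<\tfrac12 .
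\]
This has two consequences.
\begin{enumerate}
\item The point $\bar y$ lies in $\cl\Min F(0)$ but not in $\Min F(0)$. So \eqref{eq:dual} becomes false if only minimal points $y$ are allowed in the definition of $\Phi^\circ$.
\item Near $\bar y$ we have $Z=\{y_1\ge0\}\cup\{y_1+y_2\ge1\}$, so $-p\in N(\bar y,Z)$ only for $\lambda\in\{\frac12,1\}$. Hence \eqref{eq:dual} becomes false if $N^\circ(\cdot,\epi F)$ is replaced by $N(\cdot,\epi F)$. Likewise, \eqref{eq:old} for $\cE_F$ becomes false if the convex hull is deleted from $G_y$. A value $a>-1$ would then require $z=\bar y$, $\lambda<\frac12$, and a point $y\in(\bar y+K)\cap\bd Z$ with $\ip p{y-\bar y}=0$ and $-p\in N(y,Z)$. This forces $y=\bar y$, which we have just excluded.
\end{enumerate}
\end{Example}

\begin{Remark}\label{rem:limit}
Theorem \ref{thm:main} does not exclude stronger conditions that use more information, such as the Jacobians of the selections in \cite{BQT} or the nonconvex limiting normal cones to $\epi F$. For instance, let $r=l$, $X=\Omega=\R$ and $F(x):=\{-|x|e\}$. Then $\Phi^\circ=[-1,1]$, so our rule accepts $0$. However, whenever $\cE_F(0)=K$, we have $f=\varphi(\cdot,0)$, and by the sum rule weak minimality forces $(0,-p)\in\partial\varphi(0,0)$ for some $p\in\Lambda$. This fails for the present mapping.
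\end{Remark}

\section{Conclusions}\label{sec:end}

For compact-valued Lipschitzian mappings between Euclidean spaces, Theorem \ref{thm:main} gives the strongest necessary condition that can be read from the value and the Clarke normal cones of $F+K$ or, for polyhedral $K$, of $F-K$. Theorem \ref{thm:twin} shows that the underlying subdifferential estimate is attained within every class of twins.

We leave open the upper less relation for nonpolyhedral cones, as well as noncompact values and infinite dimensional spaces, all of which are allowed in \cite{BQTT}. We also leave open the exact analogue of Theorem \ref{thm:main} for limiting normal cones. Theorem \ref{thm:limiting} gives an approximate answer for the upper less relation, and Remark \ref{rem:limit} shows that for the lower less relation the answer must differ from ours.

\end{document}
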